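# Cupid Without Separability: Social Surplus and Identification When Unobserved Traits Interact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study one-to-one matching with transferable utility in a continuum market with finitely many observed groups, and we let the unobserved types of the partners interact. For any continuous unobserved surplus with an integrable bound, the social surplus formulas of Galichon and Salanié hold once their dual is also minimized over separable envelopes. Under full support, smoothness and a single-crossing condition, all of which their model satisfies, the matching patterns are unique. They then identify the systematic surplus, given the distribution of types and their interaction. We also bound the error of the separable formula when it omits a bounded interaction of traits that are independent of additive taste shocks. With at least two groups on each side, only the logit model always keeps this error within the range of the omitted term. Finally, for fixed populations, the Jacobian of the matching patterns with respect to the systematic surplus lies in an explicit cone. Conversely, every smooth gradient map with an interior value and a Jacobian interior to this cone is locally generated by some market.

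## Introduction

In the theory of Shapley and Shubik (1972) and Becker (1973), a stable matching maximizes total surplus. Much of that surplus comes from traits that the analyst does not see. Choo and Siow (2006) made the theory estimable by giving each person logit tastes over the observed groups of partners. Galichon and Salanié (2022, hereafter GS) freed this approach from the logit distribution. Their main theorem states that the matching patterns maximize the sum of the systematic surplus and a generalized entropy. The gradient of this entropy identifies the systematic surplus. These are Theorems 3 and 4 of their June 2021 version, whose numbering we follow.

Both results assume *separability*: the unobserved traits of two partners do not interact. If the data record only education, for instance, a shared religion cannot add to the value of a marriage.

We remove this assumption. Our first contribution extends both theorems to interactions of any size, with a monotonicity condition in place of additivity. Our second measures the error made by an analyst who wrongly imposes separability, and shows that the logit model is uniquely robust to it. Our third is a converse. The social surplus formula implies that the Jacobian of the matching patterns is positive semidefinite. We show that it lies in a cone that is in general smaller, and that in the interior of this cone there is no other local restriction.

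Most extensions of GS keep separability. This is true of the work on continuous characteristics (Dupuy and Galichon, 2014), imperfect transfers (Galichon, Kominers and Weber, 2019) and unknown taste distributions (Gualdani and Sinha, 2023). Fox, Yang and Hsu (2018) do identify a distribution of unobserved complementarities, using many markets. The closest work is Chiappori, Nguyen and Salanié (2026), who distinguish "missing interactions" from "missing shocks". For the former, they prove a robustness result in a Gaussian-quadratic model. Our framework includes their general missing-interaction specification. It does not cover shocks drawn independently for each pair.

Stable matchings with arbitrary types are well understood (Gretsky, Ostroy and Zame, 1992; Chiappori, McCann and Nesheim, 2010), and we rely on that duality theory. Our identification proof adapts a standard argument for the uniqueness of transport potentials; see Staudt, Hundrieser and Munk (2022) and Ford (2026). Decker et al. (2013) and Galichon and Salanié (2017) derive necessary conditions on comparative statics in separable models. Echenique et al. (2013) characterize stable aggregate matchings without heterogeneity within groups. Our converse is closer in spirit to the Williams–Daly–Zachary theorem (see McFadden, 1981) and to the local theory of aggregate demand in Chiappori and Ekeland (1999).

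**Notation and terminology.** Matrices indexed by $\mathcal X\times\mathcal Y$ are treated as vectors of dimension $d=|\mathcal X||\mathcal Y|$. Thus $\mu\cdot\Phi=\sum_{x,y}\mu_{xy}\Phi_{xy}$, and $zz^\top$ is a $d\times d$ matrix. The symbol $0$ also stands for singlehood, with $\mathcal X_0=\mathcal X\cup\{0\}$ and $\mathcal Y_0=\mathcal Y\cup\{0\}$. Utilities are measured net of the utility of remaining single.

## 1 Framework and Roadmap

### 1.1 The setting

The analyst observes finitely many groups of men $x\in\mathcal X$ and of women $y\in\mathcal Y$. The full types of the men of group $x$ form a Polish space $\mathcal I_x$. Their disjoint union $\mathcal I$ carries a finite measure $\tilde n$, with $n_x=\tilde n(\mathcal I_x)>0$. We define $\mathcal J_y$, $\mathcal J$, $\tilde m$ and $m_y$ in the same way for women. A couple $(i,j)\in\mathcal I_x\times\mathcal J_y$ produces
$$\tilde\Phi_{ij}=\Phi_{xy}+s(i,j).$$
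We set $\mathcal J_0=\{0\}$ and $s(i,0)=\tilde\Phi_{i0}=0$, and similarly on the other side.

A *matching* is a measure $\pi$ on $\mathcal I\times\mathcal J$ whose marginals satisfy $\pi_{\mathcal I}\le\tilde n$ and $\pi_{\mathcal J}\le\tilde m$. Its *matching patterns* are $\mu_{xy}(\pi)=\pi(\mathcal I_x\times\mathcal J_y)$. They belong to
$$\mathcal M=\Big\{\mu\ge0:\ \mu_{x0}:=n_x-\sum_y\mu_{xy}\ge0,\quad \mu_{0y}:=m_y-\sum_x\mu_{xy}\ge0\Big\}.$$
The interior of this set is denoted $\mathcal M^\circ$.

Payoffs $(u,v)$ are *admissible* if they are integrable, take values in $[0,\infty]$, and satisfy $u(i)+v(j)\ge\tilde\Phi_{ij}$ everywhere. They *support* $\pi$ if equality holds $\pi$-almost everywhere and almost every single person gets zero. A matching is *stable* if some admissible payoffs support it. The social surplus is
$$\mathcal W(\Phi)=\sup_\pi\int\tilde\Phi\,d\pi .$$

### 1.2 Beyond separability

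**Assumption 1 (Integrability).** The function $s$ is continuous, and $|s(i,j)|\le\bar s(i)+\bar s(j)$ for a continuous function $\bar s\ge0$ that is integrable on both sides of the market.

For uniqueness and identification we need some dispersion in tastes.

**Assumption 2 (Tastes for groups).** Each $\mathcal I_x$ is a product $\mathcal A_x\times\mathbb R^{\mathcal Y_0}$, with $\mathcal A_x$ Polish. Writing $i=(a,\varepsilon)$:

- (a) Given $(x,a)$, the law of $\varepsilon$ is absolutely continuous and has full support.
- (b) Given $(x,a)$, the functions $\varepsilon\mapsto s((a,\varepsilon),j)$ are continuously differentiable. On each compact set, their gradients are bounded and equicontinuous, uniformly in $j$.
- (c) There is $\kappa>0$ such that, for all $i$, all $y\ne y'$ in $\mathcal Y_0$, all $j\in\mathcal J_y$ and all $j'\in\mathcal J_{y'}$,
$$\frac{\partial s}{\partial\varepsilon_y}(i,j)\ge\frac{\partial s}{\partial\varepsilon_y}(i,j')+\kappa .$$

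The symmetric conditions hold for women, whose types are $j=(b,\eta)$.

Part (c) is a single-crossing condition: a higher $\varepsilon_y$ favors group $y$ over every other option. It makes no comparison between women of the same group. The traits $a$ and $b$ may be discrete or infinite-dimensional, and they may be correlated with tastes.

**Example 1 (Omitted traits).** Let tastes satisfy (a) and have finite means, and let
$$s(i,j)=(\varepsilon_y-\varepsilon_0)+(\eta_x-\eta_0)+\zeta_{xy}(a,b).\tag{1.1}$$
Both assumptions hold, with $\kappa=1$, for every $\zeta$ that satisfies Assumption 1. The model of GS is the case $\zeta=0$. The missing-interaction model has $\zeta$ proportional to $a\cdot b$, and it is covered when the traits have finite variances.

**Example 2 (Interacting tastes).** Replace the last term in (1.1) with $\zeta_{xy}(\varepsilon,\eta)$. If this function has bounded second derivatives, and first partial derivatives at most $1/3$ in absolute value, both assumptions hold with $\kappa=1/3$.

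### 1.3 Objectives and a roadmap

**First, we extend the social surplus and identification theorems.** This is done in Section 2.

**Second, we let the interaction be unknown.** Section 3 bounds the error of the separable formula in Example 1.

**Third, we find the local restrictions that stability imposes.** Section 4 gives a necessary condition and a converse.

All proofs are in the Appendix.

## 2 Social surplus and identification in nonseparable models

### 2.1 Social surplus, envelopes and entropy of matching

We define the *generalized entropy of matching* as the largest unobserved surplus compatible with given patterns:
$$\mathcal E(\mu)=\sup\Big\{\int s\,d\pi:\ \mu(\pi)=\mu\Big\},\qquad\mu\in\mathcal M.\tag{2.1}$$

Without separability, a man cares which woman of group $y$ he marries. His taste for the group is the value of his best partner in it, net of her price. Tastes for groups are therefore endogenous, and the tastes of the two sides must be consistent with each other.

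**Definition 1.** A *separable envelope* of $s$ is a family of integrable functions $f_y:\mathcal I\to\mathbb R\cup\{+\infty\}$ and $g_x:\mathcal J\to\mathbb R\cup\{+\infty\}$ such that, for all $i\in\mathcal I_x$ and $j\in\mathcal J_y$,
$$f_y(i)=\sup_{j'\in\mathcal J_y}\big(s(i,j')-g_x(j')\big),\qquad g_x(j)=\sup_{i'\in\mathcal I_x}\big(s(i',j)-f_y(i')\big).\tag{2.2}$$

Each envelope defines a separable market whose surplus is at least the true one. With $f_0=g_0=0$ and $U_{x0}=V_{0y}=0$, the Emax functions of that market are
$$G^f(U)=\int\max_{y\in\mathcal Y_0}\big(U_{x_iy}+f_y(i)\big)\,d\tilde n(i),\qquad H^g(V)=\int\max_{x\in\mathcal X_0}\big(V_{xy_j}+g_x(j)\big)\,d\tilde m(j),$$
where $x_i$ and $y_j$ are the groups of $i$ and $j$.

**Theorem 1 (Social surplus without separability).** *Under Assumption 1, stable matchings exist for every $\Phi$, and the following hold.*

*(i) The stable matching patterns are the solutions of*
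$$\mathcal W(\Phi)=\max_{\mu\in\mathcal M}\big(\mu\cdot\Phi+\mathcal E(\mu)\big).\tag{2.3}$$

*(ii) With $(f,g)$ ranging over the separable envelopes of $s$,*
$$\mathcal W(\Phi)=\min_{(f,g)}\ \min_{U+V\ge\Phi}\big(G^f(U)+H^g(V)\big).\tag{2.4}$$

*(iii) If Assumption 2 also holds, all stable matchings have the same patterns $\mu(\Phi)$, which lie in $\mathcal M^\circ$. Every solution of (2.4) satisfies $U+V=\Phi$ and*
$$\mu(\Phi)=\nabla G^f(U)=\nabla H^g(V).\tag{2.5}$$

*Remark 1.* When $\zeta=0$ in (1.1), the only envelopes are $f_y=\varepsilon_y-\varepsilon_0+c_{xy}$ and $g_x=\eta_x-\eta_0-c_{xy}$, with constants $c_{xy}$. The outer minimum in (2.4) then disappears. Moreover $-\mathcal E$ is the convex conjugate of $\mathcal W$, so $\mathcal E$ is the entropy of GS up to an additive constant. Theorem 1 thus contains their Theorem 3.

*Remark 2.* Part (i) follows quickly from (2.1). The substance is in (2.4) and (2.5): at each $\Phi$, the market has the patterns and payoffs of one of its separable envelopes. Which envelope this is depends on $\Phi$.

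### 2.2 Identification

Because the envelope moves with $\Phi$, we cannot simply apply the separable inversion formula to it. Two surplus matrices might produce the same patterns through different envelopes. The next result excludes this.

**Theorem 2 (Identification without separability).** *Fix $s$, $\tilde n$ and $\tilde m$ satisfying Assumptions 1 and 2. Then $\Phi\mapsto\mu(\Phi)=\nabla\mathcal W(\Phi)$ is a homeomorphism from $\mathbb R^{\mathcal X\times\mathcal Y}$ onto $\mathcal M^\circ$. The entropy is strictly concave and continuously differentiable on $\mathcal M^\circ$, and*
$$\Phi=-\nabla\mathcal E(\mu).$$
*The patterns $\mu$ also determine the stable payoffs $u(i)$ and $v(j)$ almost everywhere.*

The idea is that payoffs are determined up to a constant among the men who share a trait $a$. Some of these men are single, which fixes the constant.

## 3 Identification with omitted traits

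Theorem 2 takes the interaction as known. We now suppose that the analyst ignores it.

Throughout this section, $s$ is given by (1.1), with $\zeta$ bounded and continuous. Within each group, $\varepsilon\sim P_x$ is independent of $a$, and $\eta\sim Q_y$ is independent of $b$. The laws $P_x$ and $Q_y$ are known and absolutely continuous, with full support and finite means.

Let $G_x(U)=\mathbb E_{P_x}\max_{y\in\mathcal Y_0}(U_y+\varepsilon_y)$, where $U_0=0$, and define $H_y$ from $Q_y$ in the same way. The choice probabilities $\nabla G_x$ define a homeomorphism from $\mathbb R^{\mathcal Y}$ onto the open simplex. Its inverse is the gradient of the convex conjugate $G_x^*$ (GS, Theorem 2; Norets and Takahashi, 2013). The separable formula is
$$\hat\Phi=\hat U+\hat V,\qquad \hat U_{x\cdot}=\nabla G_x^*(\mu_{x\cdot}/n_x),\qquad \hat V_{\cdot y}=\nabla H_y^*(\mu_{\cdot y}/m_y).$$
We call $P_x$ *logit* if its choice probabilities satisfy $p_y/p_0=\exp((U_y-\ell_{xy})/\sigma_x)$ for some constants $\ell_{xy}$ and $\sigma_x>0$. The same term applies to $Q_y$.

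**Theorem 3 (The error of the separable formula).** *In the model of this section:*

*(i) If $0\le\zeta\le\delta$, then for all $x$ and $y$,*
$$-(|\mathcal X|+|\mathcal Y|-2)\,\delta\ \le\ \hat\Phi_{xy}-\Phi_{xy}\ \le\ (|\mathcal X|+|\mathcal Y|)\,\delta .$$
*No smaller constant on the right is valid for all such markets.*

*(ii) If all $P_x$ and $Q_y$ are logit, then*
$$\mathbb E^{\rm singles}\,\zeta_{xy}(a,b)\ \le\ \hat\Phi_{xy}-\Phi_{xy}\ \le\ \mathbb E^{\rm couples}\,\zeta_{xy}(a,b).\tag{3.1}$$
*On the left, a single man of group $x$ and a single woman of group $y$ are drawn independently. On the right, an $(x,y)$ couple is drawn from a stable matching. In particular,*
$$\inf\zeta_{xy}\le\hat\Phi_{xy}-\Phi_{xy}\le\sup\zeta_{xy}\quad\text{for all }x,y.\tag{3.2}$$

*(iii) Let $|\mathcal X|,|\mathcal Y|\ge2$, and fix the laws $P_x$ and $Q_y$. If (3.2) holds for all group sizes, all trait distributions, all $\zeta$ and all $\Phi$, then every $P_x$ and every $Q_y$ is logit.*

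*Remark 3.* Suppose that tastes are logit and that the analyst knows only that $\underline\zeta_{xy}\le\zeta_{xy}\le\overline\zeta_{xy}$. The identified set for $\Phi$ is then exactly
$$\prod_{x,y}\big[\hat\Phi_{xy}-\overline\zeta_{xy},\ \hat\Phi_{xy}-\underline\zeta_{xy}\big].$$
Indeed, (3.2) gives one inclusion, and constant functions $\zeta_{xy}$ give the other.

*Remark 4.* Flexible taste distributions have a cost. Outside the logit model, errors can accumulate along a sequence of close substitutes, and the worst case grows linearly with the number of groups.

## 4 The local restrictions implied by stability

We now hold the populations and $s$ fixed and let $\Phi$ vary, as it would under a change in marriage subsidies. Which functions $\mu(\Phi)$ are possible?

When the surplus changes, partners are reshuffled along sequences of divorces and remarriages. Only the two people at the ends of such a sequence change their marital status. This suggests the following definition.

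**Definition 2.** A *chain* is an integer matrix $z\in\mathbb Z^{\mathcal X\times\mathcal Y}$ such that
$$\sum_x\Big|\sum_yz_{xy}\Big|+\sum_y\Big|\sum_xz_{xy}\Big|\le2 .$$
We let $\mathcal K$ be the closed convex cone generated by the matrices $zz^\top$, where $z$ is a chain.

This cone depends only on the numbers of groups. It has nonempty interior in the space of symmetric matrices (see Section A.6).

**Theorem 4 (Local characterization of the social surplus).**

*(i) Under Assumption 1, the Hessian of the convolution $\mathcal W*\varphi$ lies in $\mathcal K$ everywhere, for every smooth, compactly supported probability density $\varphi$. In particular, $\partial\mu/\partial\Phi\in\mathcal K$ on any open set where the stable patterns are unique and continuously differentiable.*

*(ii) Conversely, fix the group sizes. Let $F$ be a $C^\infty$ function near $\Phi^0$, with*
$$\nabla F(\Phi^0)\in\mathcal M^\circ\quad\text{and}\quad\nabla^2F(\Phi^0)\in\operatorname{int}\mathcal K .$$
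*There is a market with these group sizes, compact type spaces and Lipschitz $s$ such that $\mathcal W-F$ is constant near $\Phi^0$. Near $\Phi^0$, its stable patterns are unique and equal to $\nabla F(\Phi)$.*

*Remark 5.* Part (i) says more than convexity. Since $|z_{xy}|\le z_{xy}^2$ for integers, it implies
$$\sum_{x'\in\mathcal X}\Big|\frac{\partial\mu_{x'0}}{\partial\Phi_{xy}}\Big|+\sum_{y'\in\mathcal Y}\Big|\frac{\partial\mu_{0y'}}{\partial\Phi_{xy}}\Big|\ \le\ 2\,\frac{\partial\mu_{xy}}{\partial\Phi_{xy}} .$$
To see this, check the inequality on each $zz^\top$ and take nonnegative combinations. The total effect of a targeted subsidy on singles is thus at most twice its effect on the targeted marriages.

*Remark 6.* In one-sided discrete choice, the Williams–Daly–Zachary theorem also restricts the signs of higher mixed derivatives. By part (ii), matching has no such restrictions in the interior of $\mathcal K$. Competition for partners lets the market select several options out of a list, and this can offset the signs produced by selecting only one.

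*Remark 7.* In the model of GS, the identified $\Phi_{xy}$ depends only on row $x$ and column $y$ of $\mu$. The inverse of $\partial\mu/\partial\Phi$ therefore has a zero in position $((x,y),(x',y'))$ whenever $x\ne x'$ and $y\ne y'$. If $|\mathcal X|,|\mathcal Y|\ge2$, almost every matrix in $\mathcal K$ violates this condition. Separable models thus generate only a null set of the Jacobians that stability allows.

## Concluding Remarks

The social surplus and identification theorems do not depend on separability. That assumption does make the dual problem finite-dimensional, and it restricts comparative statics.

Several questions remain open. Theorem 4(ii) is local and does not cover the boundary of $\mathcal K$. The market it constructs satisfies Assumption 1, and we do not claim that it satisfies Assumption 2. We have also left aside finite markets and the estimation of $s$.

## Appendix A: Proofs

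### A.1 Duality

We use Kantorovich duality in the following form (Villani, 2009, Theorem 5.10). Take two Polish spaces with finite measures of equal mass. Let $S$ be continuous, with $|S|$ bounded by a sum of continuous integrable functions of each variable. Then the maximum of $\int S$ over couplings is attained. It equals the minimum, also attained, of $\int u+\int v$ over integrable $u,v$ with values in $\mathbb R\cup\{+\infty\}$ such that $u+v\ge S$ everywhere.

Add an isolated man $0$ of mass $1+\tilde m(\mathcal J)$ and an isolated woman $0$ of mass $1+\tilde n(\mathcal I)$. Both produce zero surplus with every partner. Couplings of the enlarged spaces correspond to matchings, and each gives positive mass to the pair $(0,0)$. Optimal potentials therefore satisfy $u(0)+v(0)=0$, and we normalize both values to zero. Hence $\mathcal W(\Phi)$ is attained, and
$$\mathcal W(\Phi)=\min\Big\{\int u\,d\tilde n+\int v\,d\tilde m:\ (u,v)\text{ admissible}\Big\}.\tag{A.1}$$
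For any matching and any admissible payoffs,
$$\int u\,d\tilde n+\int v\,d\tilde m-\int\tilde\Phi\,d\pi=\int(u+v-\tilde\Phi)\,d\pi+\int u\,d(\tilde n-\pi_{\mathcal I})+\int v\,d(\tilde m-\pi_{\mathcal J}).$$
The three terms on the right are nonnegative. So a matching is stable if and only if it is optimal, and every minimizer of (A.1) supports every stable matching.

### A.2 Proof of Theorem 1

*Part (i).* The set of matchings is convex and weakly compact, and $\pi\mapsto\mu(\pi)$ is continuous. This map is onto $\mathcal M$, as random matching within cells shows. If $s_C$ is $s$ truncated to $[-C,C]$, then
$$|s(i,j)-s_C(i,j)|\le(\bar s(i)-C/2)^++(\bar s(j)-C/2)^+ .\tag{A.2}$$
Thus $\pi\mapsto\int s\,d\pi$ is a uniform limit of continuous functions. It follows that the supremum in (2.1) is attained, and that $\mathcal E$ is finite, concave and upper semicontinuous. Since $\int\tilde\Phi\,d\pi=\mu(\pi)\cdot\Phi+\int s\,d\pi$, part (i) follows. By convex duality, the solutions of (2.3) form the subdifferential $\partial\mathcal W(\Phi)$.

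*Part (ii).* For any envelope and any $U+V\ge\Phi$, the payoffs
$$u(i)=\max_{y\in\mathcal Y_0}\big(U_{x_iy}+f_y(i)\big),\qquad v(j)=\max_{x\in\mathcal X_0}\big(V_{xy_j}+g_x(j)\big)\tag{A.3}$$
are admissible. So the objective in (2.4) is at least $\mathcal W(\Phi)$.

Conversely, let $(u,v)$ minimize (A.1). For $i\in\mathcal I_x$ and $j\in\mathcal J_y$, set
$$f_y(i)=\sup_{j'\in\mathcal J_y}\big(s(i,j')-v(j')\big),\qquad g_x(j)=\sup_{i'\in\mathcal I_x}\big(s(i',j)-f_y(i')\big).$$
These functions are lower semicontinuous, and they satisfy $\Phi_{xy}+f_y\le u$ and $g_x\le v$. Any finite term of each supremum gives an integrable lower bound, so they are integrable. The definition of $g_x$ gives $\sup_{j'}(s(i,j')-g_x(j'))\le f_y(i)$, and $g_x\le v$ gives the reverse inequality. Hence $(f,g)$ is an envelope. With $U=\Phi$ and $V=0$, the objective is at most $\int u+\int v=\mathcal W(\Phi)$.

*Part (iii).* Let $(f,g,U,V)$ solve (2.4). For almost every $(x,a)$, each $f_y(a,\cdot)$ is finite somewhere. By (2.2) and Assumption 2(b), it is then finite and locally Lipschitz everywhere.

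Fix $y\ne y'$ in $\mathcal Y_0$, and raise $\varepsilon_y$ by $t>0$. Let $\Delta(j)$ be the resulting change in $s(i,j)$. Then $f_y$ changes by at least $\inf_{\mathcal J_y}\Delta$, and $f_{y'}$ by at most $\sup_{\mathcal J_{y'}}\Delta$. By Assumption 2(c), $f_y-f_{y'}$ rises by at least $\kappa t$.

This has two consequences. By Fubini's theorem and absolute continuity, the first maximum in (A.3) has a unique maximizer for almost every man. In addition, each $y\in\mathcal Y_0$ is the unique maximizer on a nonempty open set of tastes, which has positive probability. By dominated convergence, $G^f$ is differentiable, and $\partial G^f/\partial U_{xy}$ is the mass of men of group $x$ whose maximizer is $y$.

The payoffs (A.3) minimize (A.1), so they support any stable $\pi$. For almost every couple in cell $(x,y)$,
$$\tilde\Phi_{ij}=u(i)+v(j)\ge U_{xy}+f_y(i)+V_{xy}+g_x(j)\ge\tilde\Phi_{ij}.\tag{A.4}$$
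Both inequalities are therefore equalities. Since singles get zero, almost every man obtains his maximizer. Thus $\mu(\pi)=\nabla G^f(U)$, whichever stable $\pi$ we chose, and all $\mu_{xy}$ and $\mu_{x0}$ are positive. The same argument applies to women. Every cell has positive mass, so (A.4) also gives $U+V=\Phi$. ∎

### A.3 Proof of Theorem 2

Suppose that $\mu(\Phi)=\mu(\Phi')=\mu$. A matching $\pi$ that attains $\mathcal E(\mu)$ is stable for both matrices. Let $(u,v)$ and $(u',v')$ be corresponding minimizers of (A.1). With $v(0)=0$, we can replace $u$ by
$$u(i)=\sup_{j\in\mathcal J\cup\{0\}}\big(\tilde\Phi_{ij}-v(j)\big).$$
The new function is admissible and no larger, so it equals the old one almost everywhere. We do the same for $u'$.

Both pairs of payoffs support $\pi$. Hence, for almost every $i$, one partner $j\in\mathcal J\cup\{0\}$ attains both suprema. For almost every $(x,a)$, two properties follow. The functions $u(a,\cdot)$ and $u'(a,\cdot)$ are finite and locally Lipschitz, as in Section A.2. By full support, the tastes $\varepsilon$ that have such a common partner are dense.

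Fix such an $(x,a)$, and let both functions be differentiable at $\varepsilon$. Take $\varepsilon^k\to\varepsilon$ with common partners $j_k$. Along a subsequence, $p^k=\nabla_\varepsilon s((a,\varepsilon^k),j_k)$ converges to some $p$. Assumption 2(b) gives a modulus of continuity $\omega$ such that, for $|h|\le1$,
$$u(a,\varepsilon^k+h)\ge u(a,\varepsilon^k)+p^k\cdot h-|h|\,\omega(|h|).$$
Letting $k\to\infty$ shows that $\nabla_\varepsilon u(a,\varepsilon)=p$. The same holds for $u'$. By Rademacher's theorem, the locally Lipschitz function $u(a,\cdot)-u'(a,\cdot)$ has zero gradient almost everywhere, so it is constant.

By Assumption 2(c) with $y=0$, the surplus with every woman falls at rate at least $\kappa$ as $\varepsilon_0$ rises. Hence $u=u'=0$ for $\varepsilon_0$ large, and the constant is zero. So $u=u'$ almost everywhere, and by symmetry $v=v'$ almost everywhere. It follows that $\tilde\Phi=\tilde\Phi'$ for $\pi$-almost every couple. Since all $\mu_{xy}$ are positive, $\Phi=\Phi'$. This proves injectivity and the uniqueness of payoffs.

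By (2.3), $\mu$ is stable for $\Phi$ exactly when $-\Phi$ is a supergradient of $\mathcal E$ at $\mu$. A supergradient exists at each point of $\mathcal M^\circ$, and we have just shown that it is unique. So the map is onto $\mathcal M^\circ$, and $\mathcal E$ is continuously differentiable there. Likewise, $\partial\mathcal W(\Phi)=\{\mu(\Phi)\}$ makes $\mathcal W$ continuously differentiable. The two gradient maps give the homeomorphism. Finally, if $\mathcal E$ were affine on a segment in $\mathcal M^\circ$, the whole segment would solve (2.3) for some $\Phi$, contrary to Theorem 1(iii). ∎

### A.4 Proof of Theorem 3

Take a solution of (2.4). By (1.1) and (2.2), we can write
$$U_{xy}+f_y(i)=U_{xy}(a)+\varepsilon_y-\varepsilon_0,\qquad V_{xy}+g_x(j)=V_{xy}(b)+\eta_x-\eta_0,$$
where
$$U_{xy}(a)=\sup_b\big(\Phi_{xy}+\zeta_{xy}(a,b)-V_{xy}(b)\big)\tag{A.5}$$
and symmetrically for $V_{xy}(b)$. These functions are bounded, because $\zeta$ is. They satisfy
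$$U_{xy}(a)+V_{xy}(b)\ge\Phi_{xy}+\zeta_{xy}(a,b),\tag{A.6}$$
and by (A.4) equality holds for almost every $(x,y)$ couple. By independence, men with trait $a$ have choice probabilities $\nabla G_x(U_{x\cdot}(a))$. Therefore
$$\nabla G_x(\hat U_{x\cdot})=\mathbb E_a\nabla G_x(U_{x\cdot}(a)).\tag{A.7}$$

*The bounds in (i).* Overlines and underlines denote suprema and infima over traits. By (A.5), $\overline U_{xy}-\underline U_{xy}\le\delta$, and likewise for $V$. Also $\overline U_{xy}+\underline V_{xy}\le\Phi_{xy}+\delta$. Together with (A.6), this gives
$$\underline U_{xy}+\underline V_{xy}\ge\Phi_{xy},\qquad\overline U_{xy}+\overline V_{xy}\le\Phi_{xy}+2\delta.\tag{A.8}$$

Fix $x$ and drop it from the notation. We compare sets of alternatives, as in Berry, Gandhi and Haile (2013). For each nonempty $S\subseteq\mathcal Y$, there exist $y\in S$, $y'\in\mathcal Y_0\setminus S$ and $a$ with
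$$\hat U_y-U_y(a)\le\hat U_{y'}-U_{y'}(a).\tag{A.9}$$
Otherwise, for every $a$, moving from $U(a)$ to $\hat U$ would favor each option in $S$ strictly over each option outside it. By full support, the probability of $S$ would rise strictly, contradicting (A.7).

Put $e_y=\hat U_y-\overline U_y$, so that $e_0=0$. Then (A.9) gives $e_y\le e_{y'}+\delta\,\mathbf 1(y'\ne0)$. Start from $S=\mathcal Y$ and remove the selected $y$ at each step. The $k$-th option removed has $e_y\le(k-1)\delta$. Hence $\hat U_y\le\overline U_y+(|\mathcal Y|-1)\delta$. Reversing the inequalities gives $\hat U_y\ge\underline U_y-(|\mathcal Y|-1)\delta$. Adding the bounds for women and using (A.8) proves the claim.

*Sharpness in (i).* Scale so that $\delta=1$, and write $\mathcal Y=\{1,\dots,K\}$. Fix $\gamma\in(0,1)$ and $0<\beta<1/(6K)$. Let $\theta$ be $-2$, or $2$, or uniform on $(1-\gamma,1)$, each with probability $1/3$, and let $\Lambda$ be its distribution function.

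Draw $k$ uniformly from $\mathcal Y$, independently of $\theta$. Set $\varepsilon_k=0$, $\varepsilon_{k-1}=\theta$, and all other coordinates equal to $-2K$. Whenever all $|U_k-U_{k-1}|<2$,
$$\Pr(\text{choice}\ge k)=\frac{K-k+\Lambda(U_k-U_{k-1})}{K}.$$
Let the trait $a\in\mathcal Y_0$ equal each $y\in\mathcal Y$ with probability $\beta$, and put $U_y(a)=\mathbf 1(a=y)$ for $y\in\mathcal Y$. Let $p$ be the vector of average choice probabilities. Then $p_y\ge1/(3K)>2\beta$ for each $y\in\mathcal Y$.

The average of $\Lambda(U_k(a)-U_{k-1}(a))$ is $(1+\beta)/3$. So (A.7) is solved by $\hat U_k=k(1-\gamma+\gamma\beta)$. The Emax function $G$ is strictly convex near this point, which is therefore the unique minimizer of $G(U)-p\cdot U$.

Now add a small independent Gaussian vector to $\varepsilon$, so that its law is absolutely continuous with full support. As the variance vanishes, $G$ converges uniformly. Its gradients at the points $U(a)$ converge too, since the limit is differentiable there. Hence $p$ and the minimizer converge. For a small variance we thus keep $p_y>2\beta$ and $\hat U_K>K(1-\gamma)$.

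Use this construction for every group of men. Use the symmetric one for women, with average choice probabilities $q_x$. Set
$$n_x=q_x,\qquad m_y=p_y,\qquad\Phi=0,\qquad\zeta_{xy}(a,b)=\max\{\mathbf 1(a=y),\mathbf 1(b=x)\}.$$
Each side sends mass $q_xp_y$ to cell $(x,y)$. Fewer than half of these men have $a=y$, and fewer than half of these women have $b=x$. We can therefore pair them so that the two events never occur together. Then (A.6) holds, with equality for couples, and the matching is stable. In the last cell, $\hat\Phi_{xy}>(|\mathcal X|+|\mathcal Y|)(1-\gamma)$. Let $\gamma\to0$.

*Part (ii).* In the logit model, $p_y(a)=p_0(a)\exp((U_{xy}(a)-\ell_{xy})/\sigma_x)$. Averaging over $a$ gives
$$e^{\hat U_{xy}/\sigma_x}=\mathbb E^{\rm singles}e^{U_{xy}(a)/\sigma_x},\qquad e^{-\hat U_{xy}/\sigma_x}=\mathbb E^{\rm couples}e^{-U_{xy}(a)/\sigma_x}.$$
By Jensen's inequality,
$$\mathbb E^{\rm singles}U_{xy}(a)\le\hat U_{xy}\le\mathbb E^{\rm couples}U_{xy}(a).$$
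Add the same inequalities for women. Applying (A.6) on the left and its equality case on the right yields (3.1).

*Part (iii).* Fix $x$, two points $p,p'$ of the open simplex, and $\lambda\in(0,1)$. Choose group sizes and $\mu\in\mathcal M^\circ$ with $\mu_{x\cdot}/n_x=\lambda p+(1-\lambda)p'$. Give the men of group $x$ a binary trait, so that $\zeta_{x\cdot}$ equals $\nabla G_x^*(p)$ with probability $\lambda$ and $\nabla G_x^*(p')$ otherwise. Let $\zeta=0$ in the other rows. Set $\Phi=\hat V$ in row $x$ and $\Phi=\hat\Phi$ elsewhere.

When women receive the systematic utilities $\hat V$ and men the remainder, both sides demand $\mu$. So $\mu$ is stable. The error in cell $(x,y)$ is $\partial_yG_x^*(\lambda p+(1-\lambda)p')$. By (3.2), each level set of $\partial_yG_x^*$ is therefore convex.

Such a level set is the image of a hyperplane $\{U_y=t\}$ under the homeomorphism $\nabla G_x$, so it has empty interior. Being convex, it satisfies an equation $\sum_{k\in\mathcal Y_0}\alpha_kp_k=0$ with $\alpha\ne0$. Letting $U_k\to\infty$ shows that $\alpha_k=0$ for $k\notin\{0,y\}$. Hence $p_y/p_0=h_y(U_y)$ for some positive continuous function $h_y$, and
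$$\partial_yG_x(U)=\frac{h_y(U_y)}{1+\sum_{k\in\mathcal Y}h_k(U_k)}.$$
Each $h_y$ is injective, because $\nabla G_x$ is.

Take two groups, labeled $1$ and $2$. Hold the other coordinates fixed, and call the denominator $D(t_1,t_2)$. Computing the double difference of $G_x$ over a rectangle in two ways gives
$$\big(h_2(t_2')-h_2(t_2)\big)\int_{t_1}^{t_1'}\frac{h_1(\xi)\,d\xi}{D(\xi,t_2)D(\xi,t_2')}=\big(h_1(t_1')-h_1(t_1)\big)\int_{t_2}^{t_2'}\frac{h_2(\xi)\,d\xi}{D(t_1,\xi)D(t_1',\xi)}.$$
Dividing by $t_1'-t_1$ and passing to the limit shows that $h_1$ is differentiable. By symmetry, so is $h_2$. Taking the second limit as well gives
$$\frac{h_1'(t_1)}{h_1(t_1)}=\frac{h_2'(t_2)}{h_2(t_2)}\quad\text{for all }t_1,t_2 .$$
All the $h_y$ thus have the same constant logarithmic derivative. It is nonzero by injectivity, and positive by convexity of $G_x$. So $P_x$ is logit. The argument for $Q_y$ is symmetric. ∎

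### A.5 Proof of Theorem 4(i)

Let $\mathcal C$ be the class of continuous functions with the stated convolution property. It is closed under positive scaling and locally uniform limits, and it contains every smooth function whose Hessian lies in $\mathcal K$.

*Finite markets.* We examine the directions in which the optimum jumps, as Baldwin and Klemperer (2019) do for demand. With finitely many individuals and pair surpluses $w=(w_{ij})$, the value is $W(w)=\max_MM\cdot w$. Here $M$ ranges over the incidence vectors of matchings.

The gradient of $W$ is piecewise constant. Across the wall between the regions of two adjacent vertices $M$ and $M'$ of the matching polytope, it jumps by $M-M'$, which is normal to the wall. The distributional Hessian is therefore a sum of the matrices $(M-M')(M-M')^\top$ multiplied by nonnegative measures.

Adjacent matchings differ by a single alternating path or cycle. Indeed, if their symmetric difference had several components, switching one of them in both matchings would give two other matchings with the same midpoint. So at most two people change marital status, and summing $M-M'$ within cells gives a chain.

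Convolve $W$ with a Gaussian density and substitute $w_{ij}=\Phi_{x_iy_j}+s(i,j)$. The result is a smooth function of $\Phi$ with Hessian in $\mathcal K$. Letting the variance vanish shows that the social surplus of a finite market belongs to $\mathcal C$.

*General markets.* We make four successive approximations.

1. Truncate $s$, using (A.2).
2. Discard a small mass of individuals, so that the remaining type spaces are compact.
3. Use uniform continuity to replace $s$ by a function that is constant on the products of two finite partitions refining the groups.
4. Round the masses of the partition elements down to multiples of $1/N$.

Once $s$ is bounded, removing a mass $\epsilon$ changes $\mathcal W$ by at most $\epsilon(\|s\|_\infty+\|\Phi\|_\infty)$. Each step can therefore be made to change $\mathcal W$ arbitrarily little, uniformly for bounded $\Phi$. Transportation problems with integer masses have integer solutions, so the final value is $1/N$ times that of a finite market. Hence $\mathcal W\in\mathcal C$. The last assertion follows from $\mu=\nabla\mathcal W$ by letting $\varphi$ concentrate at zero. ∎

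### A.6 Proof of Theorem 4(ii)

We first build a family of elementary markets, and then write $F$ as a positive combination of their values. Since $\Phi^0$ can be absorbed into $s$, we take $\Phi^0=0$. The symbol $\simeq$ denotes equality near $0$ up to an affine function of $\Phi$.

**Step 1: Walks.** Consider a walk in the complete bipartite graph on $\mathcal X$ and $\mathcal Y$. We associate a matrix with it by adding $+1$ to cell $(x,y)$ for each step $x\to y$, and $-1$ for each step $y\to x$.

Every chain $z$ arises in this way. To see this, draw $z_{xy}^++1$ arcs from $x$ to $y$, and $z_{xy}^-+1$ arcs from $y$ to $x$. This directed multigraph is connected. The differences between out-degrees and in-degrees sum to zero, and their absolute values sum to at most two. By Euler's theorem, some walk uses every arc exactly once.

Fix $x_*\in\mathcal X$. Let $\mathcal Z$ be the set of matrices of walks of positive length that start at $x_*$. It contains $0$. Any walk can be preceded by a walk from $x_*$, so every chain is a difference of two elements of $\mathcal Z$. Conversely, any such difference is the matrix of a walk, hence a chain.

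The unit matrices are chains, so $\mathcal Z$ contains a basis $z^1,\dots,z^d$. Put $z^0=0$ and $t_k=z^k\cdot\Phi$. We use $t=(t_1,\dots,t_d)$ as coordinates. The forms $(t_k-t_{k'})^2$, for $0\le k<k'\le d$, span all quadratic forms. This shows that $\mathcal K$ has nonempty interior.

**Step 2: Islands.** Let $T_l(q)$ be the sum of the $l$ largest entries of a vector $q$.

**Lemma 1.** *Let $\xi^0,\dots,\xi^K\in\mathcal Z$ and $1\le l\le K$. There is an integer $N$ with the following property. For every finite measure $\rho\ge0$ on $[-1,1]^{K+1}$, there is a market of total mass $N\|\rho\|$, with compact type spaces and Lipschitz $s$, whose social surplus on $\{\|\Phi\|_\infty\le1\}$ is an affine function plus*
$$\int T_l\big(\xi^0\cdot\Phi-c_0,\dots,\xi^K\cdot\Phi-c_K\big)\,d\rho(c).\tag{A.10}$$
*Some groups may be empty in this market.*

*Proof.* We describe a finite market, the *island* $c$. It has $l$ *central* men of group $x_*$. For each $k$, choose a walk that represents $\xi^k$. Create an *arm*, with one individual for each position of the walk after the first, belonging to the group visited at that position. Let $N$ be the total number of individuals. All of them are called *obliged*, except the last member of each arm.

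The allowed couples are consecutive members of an arm, and a central man with the first woman of an arm. For an allowed couple, $s_{ij}(c)$ equals $2N+1$ times its number of obliged members. We subtract $c_k$ if the couple joins a central man to arm $k$. Every other couple has $s_{ij}(c)=-2$ and never forms.

Apart from the multiples of $2N+1$, a matching of allowed couples has a surplus of at most $N$ in absolute value. So an optimal matching marries every obliged person, if this is possible.

It is possible, and such a matching is determined, up to a permutation of the central men, by the set $S$ of $l$ arms that receive one. In an arm outside $S$, the couples must be the steps $y\to x$. In an arm in $S$, they must be the steps $x\to y$. The matching patterns are thus a fixed matrix plus $\sum_{k\in S}\xi^k$. The value of the island is therefore the integrand in (A.10), plus an affine function that does not depend on $c$.

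In a finite assignment market, there are stable payoffs that give each man his marginal contribution, which is the value of the market minus its value without him (Demange, 1982; Leonard, 1983). Call these payoffs $u_i(c)$. The corresponding payoffs of women are
$$v_j(c)=\max\Big\{0,\ \max_i\big(\Phi_{x_iy_j}+s_{ij}(c)-u_i(c)\big)\Big\}.$$
Values are $l$-Lipschitz in $c$ for the sup norm, so $v_j$ is $(2l+1)$-Lipschitz.

Now take types $(i,c)$ and $(j,c')$, distributed as counting measure times $\rho$, and let
$$s\big((i,c),(j,c')\big)=s_{ij}(c)-(2l+1)\|c-c'\|_\infty .$$
The payoffs $u_i(c)$ and $v_j(c')$ are admissible in this market. They support the matching that is optimal within each island. The social surplus is thus the integral of the values of the islands. ∎

The case $K=l=1$ produces squares. Indeed, for $|\tau-\tau'|<2\delta$,
$$\int_{-2\delta}^{2\delta}\max(\tau-b,\tau')\,db=4\delta\tau'+\tfrac12(\tau-\tau'+2\delta)^2.\tag{A.11}$$

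**Step 3: A signed representation.** Let $Q=\frac12\sum_{0\le k<k'\le d}(t_k-t_{k'})^2$. Fix $\gamma>0$ so small that $\nabla^2F(0)-\gamma\nabla^2Q$ is interior to $\mathcal K$. A convex set has the same interior as its closure, so this matrix is a finite positive combination of generators. By Taylor's formula,
$$F\simeq\sum_{p=1}^P\frac{\lambda_p}{2}(z_p\cdot\Phi)^2+\gamma Q+R(t).$$
Here $\lambda_p>0$, the $z_p$ are chains, and $R$ is smooth, with all derivatives of order at most two vanishing at $0$.

Let $\chi$ be smooth, supported in $(-1,1)^d$ and equal to $1$ near $0$. For small $\delta\in(0,1/2)$, put $R_\delta(t)=R(t)\chi(t/\delta)$. Define
$$L=(-1)^{d+1}\,\partial_1\cdots\partial_d\,(\partial_1+\dots+\partial_d),\qquad\psi=LR_\delta .$$
The function $\psi$ is supported in $[-\delta,\delta]^d$. On this cube, the derivatives of $R$ of order $r$ are $O(\delta^{\max(3-r,0)})$. Since $L$ has order $d+1$, Leibniz's rule gives
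$$\|\psi\|_\infty=O(\delta^{2-d}).\tag{A.12}$$

In the sense of distributions,
$$(\partial_1+\dots+\partial_d)\max(0,t_1,\dots,t_d)=1-\prod_{k=1}^d\mathbf 1(t_k<0).$$
Hence $L\max(0,t_1,\dots,t_d)$ is the Dirac mass at $0$. Convolving with $R_\delta$ yields
$$R_\delta(t)=\int T_1(t-c)\,\psi(c)\,dc.\tag{A.13}$$
Here and below, $t-c$ has $d+1$ entries, with $t_0=c_0=0$. Formula (A.13) is a smooth analogue of the positive and negative bids studied by Baldwin et al. (2024).

**Step 4: Removing the negative part.** For $q\in\mathbb R^{d+1}$,
$$\sum_{l=1}^dT_l(q)=\sum_{0\le k<k'\le d}\max(q_k,q_{k'}),$$
because the $r$-th largest entry is counted $d+1-r$ times on each side. This is the classical decomposition of the permutohedron into hypersimplices (see Postnikov, 2009). Write $\psi=\psi^+-\psi^-$, and use the identity to replace $-T_1$ in the negative part of (A.13):
$$R_\delta=\int T_1(t-c)\psi^+\,dc+\sum_{l=2}^d\int T_l(t-c)\psi^-\,dc-\sum_{k<k'}\int\max(t_k-c_k,\,t_{k'}-c_{k'})\,\psi^-\,dc .$$

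Let $\psi_{kk'}$ be the density of the image of $\psi^-dc$ under $c\mapsto c_k-c_{k'}$. It is supported in $[-2\delta,2\delta]$. By (A.12),
$$0\le\psi_{kk'}\le(2\delta)^{d-1}\|\psi\|_\infty=O(\delta).$$
Up to a constant, each subtracted integral equals $\int\max(t_k-b,t_{k'})\psi_{kk'}(b)\,db$. Applying (A.11) to the terms of $\gamma Q$, we obtain
$$\begin{aligned}F\simeq{}&\sum_{p=1}^P\frac{\lambda_p}{2}(z_p\cdot\Phi)^2+\int T_1(t-c)\psi^+\,dc+\sum_{l=2}^d\int T_l(t-c)\psi^-\,dc\\&+\sum_{k<k'}\int_{-2\delta}^{2\delta}\max(t_k-b,t_{k'})\big(\gamma-\psi_{kk'}(b)\big)\,db .\end{aligned}$$
For small $\delta$, all the weights are nonnegative. Each $z_p$ is a difference of elements of $\mathcal Z$, so (A.11) applies to the first sum as well.

Thus, near $0$, $F$ is an affine function plus finitely many terms of the form (A.10). Their matrices $\xi^k$ and their integers $l$ do not depend on $\delta$. Their measures have total mass $O(\delta)$.

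**Step 5: Completing the population.** Join the markets given by Lemma 1, with $s=-2$ between any two of them. The union has total mass $O(\delta)$, and its social surplus satisfies $\mathcal W_1\simeq F$. Its matching patterns $\nabla\mathcal W_1(0)$ are also $O(\delta)$.

Let $\nu=\nabla F(0)-\nabla\mathcal W_1(0)$. Since $\nabla F(0)\in\mathcal M^\circ$, we can fix $\delta$ so small that $\nu$ is positive and feasible for the population not yet used. For each cell $(x,y)$, add one type of man and one type of woman, each of mass $\nu_{xy}$. They have $s=2$ with each other and $s=-2$ with everyone else. The remaining members of each group have $s=-2$ with all partners.

This market has the required group sizes. Near $0$, its social surplus is $\mathcal W_1(\Phi)+\nu\cdot\Phi$ plus a constant. The function $F-\mathcal W_1$ is affine there, with gradient $\nu$, so $\mathcal W-F$ is constant near $0$. By Section A.2, the set of stable patterns is then $\partial\mathcal W(\Phi)=\{\nabla F(\Phi)\}$. ∎
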